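# Extrapolation for Heterogeneous Extremes: Singletons, Twins and Triplets

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the embedded heterogeneous scales model, the Gaussian limit theory depends on the latent noise only through a spurious tail copula $R$, but the endpoint and the very high quantiles of the average distribution depend on more. We ask how much of the noise law the tail data reveal. We take regularly spaced scales, noise with a regular density, and the roughly $k$ exceedances of a threshold satisfying a no-bias condition. With one observation per individual, two noise laws can be consistently distinguished if and only if their functions $R$ differ. Beta and Pareto noise share their $R$. Consequently, across these two laws and for exact power transformations, very high quantiles cannot be consistently estimated from the tail data, and no tail-based estimator of a finite endpoint beats the rate of the sample maximum. Twins identify the whole noise law when the transformation is known or is a positive power. In an explicit one-parameter family with constant $R$ and known transformation, the minimax risk has order $1$, $(\log k)^{-1/2}$ and $k^{-1/2}$ for one, two and at least three observations per individual.

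**MSC2020 subject classifications:** Primary 62G32, 62G20; secondary 60G55, 62B15.

**Keywords and phrases:** Contiguity, endpoint estimation, heterogeneous extremes, high quantile, perturbed lattice, twins.

## 1. Introduction

Consider $p$ individuals, each independently producing a measurement from a distribution of its own. Extreme value statistics for such data was developed for proportional tails in Einmahl, de Haan and Zhou (2016), and for general heterogeneity in Einmahl and He (2023) and He and Einmahl (2024); see also Daouia, Hachem and Stupfler (2026). In the general theory the target is the tail of the average distribution. Heterogeneity enters through a spurious tail copula $R$, which can be estimated when every individual has a twin.

The main example in He and Einmahl (2024), henceforth HE, transforms the product of an individual scale and an i.i.d. noise variable. HE compute $R$ for five families of noise. Two of these, Beta$(a,1)$ and Pareto$(1+a)$, turn out to have the same $R$, although they describe very different populations. For a negative extreme value index, Pareto noise gives all individuals the same endpoint, whereas Beta noise gives each a lower endpoint of its own. The Gaussian limit theory does not see this difference. *Do the data?* The higher cumulants of the exceedance counts do differ, and ever more exceedances are driven by the same noise law.

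Our first goal is to show that, for regularly spaced scales and regular noise densities, $R$ is exactly what the tail of a single sample determines (Theorem 2.2). Hence the bias assumption that HE use for extrapolation to the endpoint cannot be consistently checked from the tail data (Corollary 3.1). Our second goal is to find out how much replication helps. The expected counts of twins depend only on $R$, but their fluctuations determine the entire noise law (Theorem 2.3). In an explicit family, twins give a logarithmic rate and triplets the rate $k^{-1/2}$, and both rates are optimal (Theorem 3.1).

The main tool is a total variation inequality for two unlabelled heterogeneous samples (Theorem 2.1). The closest results are those of Han and Niles-Weed (2024) and Liang and Han (2025). They compare such a sample with an i.i.d. sample, or with a sample differing in one individual, in terms of capacities and diameters that are unbounded here. The total variation central limit theorem of Daskalakis et al. (2016) deteriorates with the number of categories. Our inequality compares samples in which all individuals differ, on a continuous space, and for matching first and second moments it is uniform in the number of scales.

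Several ingredients are borrowed. Signed exponential approximations go back to Presman (1983) and Kruopis (1986); see also Roos (2017). Peres and Sly (2014), studying the deletion of a point from a perturbed lattice, use uniform components on overlapping shells and averages over scales. That third-order correlations restore the phase lost by second-order ones is classical; see Adler and Konheim (1962) and, for a statistical version, Perry et al. (2019).

Section 2 presents the general results and Section 3 two examples. The proofs are given in Sections 4 and 5.

## 2. Asymptotic theory

### 2.1. The tail data

Fix $m\ge1$. Let $Z_{ij}$ be independent copies of a positive random variable $Z$ with survival function $S$, and let

$$X_{ij}=U\big(pZ_{ij}/\pi(i)\big),\qquad 1\le i\le p,\quad 1\le j\le m. \tag{1}$$

Here $U$ is continuous and strictly increasing on $(0,\infty)$, and $\pi$ is an unknown permutation. For $m=1$ this is model (24) of HE with standard Pareto scales, as in their Sections 4.1 and 4.2.

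**Assumption 2.1.** $\mathbb EZ=1$, and $Z$ has a density $g$ that is continuous and positive on an open interval and zero elsewhere. The function $zg(z)$ has bounded variation, and $g(z)\le A\min\{z^{\alpha-1},z^{-2-\alpha}\}$ for some $A,\alpha>0$.

The mean is a normalization that can be absorbed in $U$. All five families in Section 3 of HE qualify.

**Assumption 2.2.** $k=k(p)\to\infty$ and $\sqrt k\,(k/p)^\alpha\to0$ as $p\to\infty$.

This no-bias condition ensures that the expected number of $X_{i1}$ above $U(p/k)$ is $k+o(\sqrt k)$.

The *tail data* are the unordered vectors $(X_{i1},\dots,X_{im})$ that have a coordinate above $U(p/k)$. Denote their law by $\mathbb P_p$. Ignoring the labels costs nothing, because a procedure that works for all $\pi$ also works for a uniformly random $\pi$. Relabelling, we may write $X_{ij}=U(p/Y_{ij})$ with $Y_{ij}=i/Z_{ij}$. Primes refer to a second noise law with the same $U$ and $\alpha$.

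For independent copies $Z_j$ of $Z$, define

$$R_n(x_1,\dots,x_n)=\int_0^\infty\prod_{j=1}^nS(v/x_j)\,dv=\mathbb E\min_{j\le n}x_jZ_j .$$

By Theorem 3.1 of HE, $R=R_2$ is the spurious tail copula of the model.

**Lemma 2.1.** Let $Z,Z'$ be positive with mean one.

(i) $R=R'$ if and only if $\mathbb EZ^s\,\mathbb EZ^{1-s}=\mathbb EZ'^s\,\mathbb EZ'^{1-s}$ for all $s\in(0,1)$.

(ii) $R_3=R_3'$ if and only if $Z$ and $Z'$ have the same law.

### 2.2. A comparison inequality

To cover twins we allow points to carry a mark. Let $\nu$ be a probability measure on a Borel set $\Omega\subset\mathbb R$. A *kernel* is a probability density $f(w,\omega)$ on $(0,\infty)\times\Omega$ with respect to $dw\,\nu(d\omega)$. Put $h(w)=\min\{w^\alpha,w^{-1-\alpha}\}$.

**Assumption 2.3.** There are $A\ge1$ and $\rho\in(1,2]$ such that, for every $\omega$:

- $f(\cdot,\omega)\le Ah$;
- $w\mapsto wf(w,\omega)$ has total variation at most $A$;
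- $f(\cdot,\omega)\ge1/A$ on $[\rho^{-2},\rho^2]$.

Write $f_v(y,\omega)=v^{-1}f(y/v,\omega)$. Individuals $i=1,\dots,p$ independently produce points $(y,\omega)$ with densities $f_i$, and we call $y$ the position. For $1\le K\le k$, the *censored data* consist of the number of points with position at most $K$ and the unordered points with position in $(K,k]$. Let $Q_K$ be their law.

**Theorem 2.1.** Let $f,f'$ satisfy Assumption 2.3 and $\int_0^\infty f_v\,dv=\int_0^\infty f'_v\,dv$ a.e. The following hold with $C$ depending only on $A,\alpha,\rho$.

(i) If $\int_0^\infty f_v\otimes f_v\,dv=\int_0^\infty f'_v\otimes f'_v\,dv$ a.e., then

$$\mathrm{TV}(Q_K,Q_K')\le C\big(K^{-1/2}+\sqrt k\,(k/p)^\alpha\big). \tag{2}$$

(ii) If instead $|f-f'|\le\delta h$, then (2) holds with $C\delta\sqrt{1+\log k}$ added on the right.

### 2.3. One observation per individual

**Theorem 2.2.** Let $m=1$, and let Assumptions 2.1 and 2.2 hold for $Z$ and $Z'$.

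(i) If $R=R'$, then $\limsup_{p\to\infty}\mathrm{TV}(\mathbb P_p,\mathbb P'_p)<1$. If moreover $g$ and $g'$ are positive on $(0,\infty)$, then $\mathbb P_p$ and $\mathbb P_p'$ are mutually contiguous.

(ii) If $R\ne R'$, then $\mathrm{TV}(\mathbb P_p,\mathbb P'_p)\to1$.

In case (i), the bound (2) applies when the exceedances of $U(p/K)$ are replaced by their number. Thus essentially all information on the noise beyond $R$ sits in a bounded number of top order statistics.

### 2.4. Inferring a high quantile from twins

Let $x_\tau$ be the $(1-\tau)$-quantile of the average distribution, with $p\tau\to c\in(0,\infty)$. The expected number of $X_{i1}$ above $U(p/y)$ converges to

$$M(y)=\sum_{i\ge1}S(i/y)=\mathbb E\lfloor yZ\rfloor<y .$$

Suppose that $M(y)=c$ has a unique solution $y_c$. This is automatic for non-integer $c$, since $M$ can only be flat where every summand is $0$ or $1$. For $U(t)=\sigma t^\gamma$ with $\sigma,\gamma>0$, monotonicity gives

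$$x_\tau/U(p)\to y_c^{-\gamma}. \tag{3}$$

The Weissman (1978) estimator with a $\sqrt k$-consistent estimator of $\gamma$, divided by $U(p)$, converges in probability to $c^{-\gamma}$ instead. It overshoots by the factor $(y_c/c)^\gamma>1$. Correcting this requires knowledge of the noise law, which twins provide.

**Theorem 2.3.** Let $m\ge2$, and let Assumptions 2.1 and 2.2 hold. Suppose that $U$ is known, or that $U(t)=\sigma t^\gamma$ with unknown $\sigma,\gamma>0$. Then there is an estimator $\hat S$, based on the tail data, with $\sup_z|\hat S(z)-S(z)|\xrightarrow{\mathbb P}0$. In the second case, if $p\tau\to c$ and $y_c$ is unique, there is also an estimator with $\hat x_\tau/x_\tau\xrightarrow{\mathbb P}1$.

**Remark 1.** The impossibility results hold a fortiori when $U$ and the scale distribution are unknown. They concern the tail data, and we make no claim about procedures that use the centre of the sample. The positive results use the exact scales $p/\pi(i)$.

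## 3. Leading examples

### 3.1. Individual endpoints or a common one?

For $a>0$, let

$$Z_B=\tfrac{a+1}{a}\,\mathrm{Beta}(a,1),\qquad Z_P=\tfrac{a}{a+1}\,\mathrm{Pareto}(1+a).$$

Both satisfy Assumption 2.1 with $\alpha=a$. Since $\mathbb EZ_P^s=\mathbb EZ_B^{1-s}$, they have the same $R$.

**Corollary 3.1.** Let $m=1$ and let Assumption 2.2 hold with $\alpha=a$. Consider estimators based on the tail data, which may use $U$ and $a$.

(i) Let $U(t)=x^*-\sigma t^\gamma$ with $\gamma<0<\sigma$, and let $x_p^*$ be the endpoint of the average distribution. No estimator of $x_p^*$ has error $o_{\mathbb P}(p^\gamma)$ under both noise laws. The sample maximum has error $O_{\mathbb P}(p^\gamma)$ under both.

(ii) Let $U(t)=\sigma t^\gamma$ with $\sigma,\gamma>0$. There is a $c_0>0$ such that, if $p\tau\to c\in(0,c_0)$, no estimator satisfies $\hat x_\tau/x_\tau\xrightarrow{\mathbb P}1$ under both noise laws.

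For $a=\gamma=1$ and $c=0.01$, the limit in (3) is $1.98$ under $Z_B$ and about $6.41$ under $Z_P$, whereas the Weissman estimator gives $100$.

Corollary 2.5 of HE gives an endpoint error of order $p^\gamma k^{-\gamma-1/2}$, which is $o(p^\gamma)$ for $-1/2<\gamma<0$. There is no contradiction. That result rests on their Assumption 2.5, which in this range holds under $Z_P$, the noise of their endpoint simulations, and fails under $Z_B$. By Theorem 2.2 no test based on the tail of a single sample consistently separates the two cases. By Theorem 2.3 twins do, when $U$ is known.

### 3.2. Exact rates

Let $V$ be uniform on $(0,1)$, let $P$ be Pareto$(3)$, and let $N_+,N_-$ be Poisson with means $\theta$ and $2-2\theta$, all independent. Put

$$Z_\theta=\tfrac43e^{1-2\theta}\,VP\,2^{N_+-N_-},\qquad 0\le\theta\le1 .$$

Then $\mathbb EZ_\theta=1$ and

$$\mathbb EZ_\theta^s=e^{\theta\kappa(s)}\,\mathbb EZ_0^s,\qquad \kappa(s)=2^s-2^{1-s}+1-2s. \tag{4}$$

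As $\kappa(1-s)=-\kappa(s)$, all $Z_\theta$ have the same $R$. The parameter matters for extrapolation, because $\lim_{z\to\infty}z^3S_\theta(z)$ is proportional to $e^{11\theta/4}$.

**Theorem 3.1.** Let $U$ be known, $k\to\infty$ and $k=o(p^{2/3})$. With the infimum taken over all estimators based on the tail data,

$$\inf_{\hat\theta}\sup_{0\le\theta\le1}\mathbb E_\theta|\hat\theta-\theta|\asymp\begin{cases}1,&m=1,\\(\log k)^{-1/2},&m=2,\\k^{-1/2},&m\ge3.\end{cases}$$

## 4. Proofs from Section 2

Throughout, $C$ denotes a constant that may change from line to line.

### 4.1. Proof of Lemma 2.1

The function $R_n$ is the distribution function of the measure $\mu_n$ of $(v/Z_1,\dots,v/Z_n)$, where $v$ has Lebesgue measure. For $s_j>0$ with $\sum s_j=1$, Fubini's theorem gives

$$\int\prod_jy_j^{-s_j}\,\mathbb 1[1<y_1\le e]\,\mu_n(dy)=\prod_j\mathbb EZ^{s_j}. \tag{5}$$

This proves the "only if" part of (i). Conversely, $R(x,y)=\mathbb E[Z_1\min\{x,yZ_2/Z_1\}]$ is determined by the law of $Z_2/Z_1$ under the tilt by $Z_1$. That law is determined by its moments $\mathbb EZ^s\,\mathbb EZ^{1-s}$, $0<s<1$.

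For (ii), let $R_3=R_3'$ and $\chi(s)=\log(\mathbb EZ^s/\mathbb EZ'^s)$. This function is continuous on $[0,1]$ and vanishes at $0$ and $1$. By (5), $\chi(s_1)+\chi(s_2)+\chi(s_3)=0$ on the closed simplex. Hence $\chi(s_1)+\chi(s_2)=\chi(s_1+s_2)$, so $\chi$ is linear and therefore zero. The two laws thus agree. $\square$

### 4.2. Proof of Theorem 2.1

Increasing $k$ can only increase the distance, so we may assume that $k=K\rho^L$ for an integer $L\ge0$. Define

$$J_l=(K\rho^l,K\rho^{l+1}],\qquad \mathcal W=(K/\rho,k]\times\Omega .$$

Let $u_l$ and $\bar u_l$ be the uniform probability densities on $J_l\times\Omega$ and $(J_l\cup J_{l+1})\times\Omega$.

Replace every point with position at most $K$ by a fresh draw from $u_{-1}$, and call the resulting density of individual $i$ $\tilde f_i$. Then delete the points beyond $k$. The remaining configuration is equivalent to the censored data. These two operations define a positive linear map $\Phi$ on densities, with values in functions on $\mathcal W$. Put $b_v=\Phi f_v$.

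We work in the commutative Banach algebra of finite signed measures on finite configurations in $\mathcal W$. The product is independent superposition, the norm $\|\cdot\|$ is total variation, and the unit $1$ is the law of the empty configuration. Let $\delta_x$ be the law of the configuration $\{x\}$, with $\delta_x=1$ if $x$ lies beyond $k$. For a function $\psi$ of $n$ points, put

$$[\psi]=\int\prod_{j=1}^n(\delta_{x_j}-1)\,\psi(x)\,dx .$$

Then $[\psi\otimes\psi']=[\psi][\psi']$, and individual $i$ has law $1+\Delta_i$ with $\Delta_i=[b_i]$.

Let $h_v(y)=v^{-1}h(y/v)$ and $\beta(v)=\min\{K^{-1},v^{-1},k^\alpha v^{-1-\alpha}\}$. Directly from the definition of $h$,

$$b_v\le A\,\Phi h_v,\qquad\|\Phi h_v\|_\infty\le C\beta(v),\qquad\|\Phi h_v\|_1\le C. \tag{6}$$

In particular $\|b_v\|_2\le C(v\vee K)^{-1/2}$ and $\sum_{i\ge1}\|\Delta_i\|<\infty$. All infinite products below therefore converge in norm.

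Call a set of individuals *$D$-dense* if it meets every interval $(x,x+D]\subset(0,k]$. Dealing out its elements cyclically splits it into $n$ sets that are $nD$-dense.

**Lemma 4.1.** Let $\Lambda$ be the law of the configuration of a $D$-dense set, in which each individual has kernel $f$ or $f'$. For all $n\ge1$ and $\psi\in L^2(\mathcal W^n)$,

$$\|[\psi]\Lambda\|\le(C\sqrt{nD})^n\|\psi\|_2 .$$

*Proof. Step 1: two adjacent cells.* Let $-1\le l<L$, and let $\psi$ be supported on $(J_l\cup J_{l+1})\times\Omega$ with $\int\psi=0$. Assumption 2.3 gives a constant $q>0$ with $\tilde f_i\ge q\bar u_l$ for $i\in J_l$. So we may regard each of the $n_l$ individuals of the set in $J_l$ as drawing from $\bar u_l$ with probability $q$.

Suppose that $N$ of them do so. By symmetrization, the product of $[\psi]$ with the law of these $N$ points is the image of the signed measure with density

$$\frac1{N+1}\sum_{j=0}^N\frac{\psi}{\bar u_l}(x_j)$$

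relative to $N+1$ independent draws from $\bar u_l$. The summands are centred, so its norm is at most $C(|J_l|/(N+1))^{1/2}\|\psi\|_2$. Since $N$ is binomial and $n_l+1\ge|J_l|/D$, we have $\mathbb E(N+1)^{-1}\le D/(q|J_l|)$. Therefore

$$\|[\psi]\Lambda\|\le C\sqrt D\,\|\psi\|_2. \tag{7}$$

*Step 2: decomposition.* For $\psi\in L^2(\mathcal W)$, let $\psi^{(l)}$ be its restriction to $J_l\times\Omega$. Put $G_l=\sum_{j\le l}\int\psi^{(j)}$, with $G_{-2}=0$, and

$$\psi_l=\psi^{(l)}+G_{l-1}u_l-G_lu_{l+1},\qquad-1\le l<L .$$

Each $\psi_l$ is as in Step 1, and $[\psi]=\sum_l[\psi_l]$ because $[u_L]=0$. By the Cauchy–Schwarz inequality, $\|\psi_l\|_2\le C\sum_{j\le l}\rho^{(j-l)/2}\|\psi^{(j)}\|_2$. Hence

$$\sum_l\|\psi_l\|_2\le C\sum_l\|\psi^{(l)}\|_2,\qquad\sum_l\|\psi_l\|_2^2\le C\|\psi\|_2^2. \tag{8}$$

For $i>K/\rho$, the bound $f\le Ah$ gives $\sum_l\|b_i^{(l)}\|_2\le Ci^{-1/2}$. Indeed, the cells $l\ge0$ contribute a two-sided geometric series, and $\|b_i^{(-1)}\|_2\le C\sqrt K/i$. With (7) and (8) this yields

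$$\|\Delta_i\Lambda\|\le C\sqrt{D/i},\qquad i>K/\rho. \tag{9}$$

*Step 3: the case $n=1$.* For cells with $|J_l|<3D$, use $\|[\psi_l]\|\le C|J_l|^{1/2}\|\psi_l\|_2$. By (8) and Cauchy–Schwarz, these cells contribute at most $C\sqrt D\|\psi\|_2$.

For the other cells, split $\Lambda=\Lambda_1\Lambda_2\Lambda_3$ into $3D$-dense parts. The first part has $n_l\ge|J_l|/(6D)$ individuals in $J_l$. Let $\Lambda_1^{(i)}$ be its law without individual $i$. Averaging over those individuals,

$$[\psi_l]\Lambda_1=\frac1{n_l}\sum_i[\psi_l]\Lambda_1^{(i)}+\frac1{n_l}\sum_i[\psi_l]\Delta_i\Lambda_1^{(i)}. \tag{10}$$

The first terms, summed over $l$, form the image of the signed measure with density $\sum_ln_l^{-1}\sum_i(\psi_l/\tilde f_i)(x_i)$ relative to the joint law of the points of the first part. These summands are independent and centred. So the squared norm is at most

$$C\sum_l\frac{|J_l|}{n_l}\|\psi_l\|_2^2\le CD\|\psi\|_2^2 .$$

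The second term of (10), multiplied by $\Lambda_2\Lambda_3$, has norm at most $CD|J_l|^{-1/2}\|\psi_l\|_2$ by (7) and (9). Its sum over the cells with $|J_l|\ge3D$ is at most $C\sqrt D\|\psi\|_2$.

*Step 4: general $n$.* We use the standard Gaussian randomization argument. Let $T,T'$ be bounded linear maps from Hilbert spaces into the algebra. Consider a finite sum $\psi=\sum_j\xi_j\otimes\xi_j'$ with orthonormal $\xi_j$, and let $t_j$ be the densities of the $T'\xi_j'$ relative to a common measure $\lambda$. With independent standard normal variables $\zeta_j$,

$$\Big\|\sum_jT\xi_j\cdot T'\xi'_j\Big\|\le\|T\|\int\Big(\sum_jt_j^2\Big)^{1/2}d\lambda\le2\|T\|\,\mathbb E\Big\|T'\sum_j\zeta_j\xi_j'\Big\|\le2\|T\|\|T'\|\|\psi\|_2 .$$

Split $\Lambda$ into $n$ parts that are $nD$-dense, apply Step 3 to each, and iterate this inequality. Finite sums are dense, and $\psi\mapsto[\psi]$ is continuous because $\mathcal W$ has finite measure. $\square$

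We now prove the theorem. We may assume $p\ge k$, so that $\{1,\dots,p\}$ is $1$-dense. Adding the individuals $i>p$ one at a time changes the law by at most

$$C\sum_{i>p}\|b_i\|_2\le C\sqrt k\sum_{i>p}\beta(i)\le C\sqrt k\,(k/p)^\alpha .$$

It thus suffices to compare the infinite populations and to obtain the bound $C\varepsilon$, where $\varepsilon=K^{-1/2}$ in case (i) and $\varepsilon=K^{-1/2}+\delta\sqrt{1+\log k}$ in case (ii).

Let $d\ge2$ be a large constant, chosen below. We may assume that $\varepsilon$ is small, and in particular that $K\ge d$. We change $f$ into $f'$ for one residue class modulo $d$ at a time.

Fix the class $i_j=(j-1)d+r$, $j\ge1$, where $1\le r\le d$. Its complement is $2$-dense, so the law of the complement is a product $\Lambda_1\Lambda_2$ of two $4$-dense parts. With $i$ running over the class, put

$$B=\prod_i(1+\Delta_i),\qquad H=\exp\sum_i\big(\Delta_i-\tfrac12\Delta_i^2\big),$$

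and define $B',H'$ likewise.

*Comparison of $B$ and $H$.* Since $\|\Delta_i\|\le2$, we have $\exp(\Delta_i-\Delta_i^2/2)=1+\Delta_i+\Delta_i^3c_i$ with $\|c_i\|\le C$. Expand the product over $i$ and apply Lemma 4.1 with order $3n$:

$$\|(H-B)\Lambda_1\|\le\sum_{n\ge1}(Cn^{3/2})^ns_n .$$

Here $C$ does not depend on $d$, and $s_n$ is the $n$th elementary symmetric function of the numbers $t_j=(i_j\vee K)^{-3/2}$.

As $K\ge d$, we have $t_j\le(jd/2)^{-3/2}$. Consequently

$$z^ns_n\le\prod_j(1+zt_j)\le\exp(Cz^{2/3}/d),\qquad z>0 .$$

Taking $z=(nd)^{3/2}$ gives $s_n\le C^n(nd)^{-3n/2}$. Also $s_n\le s_1s_{n-1}$ and $s_1\le CK^{-1/2}$. Hence

$$\|(H-B)\Lambda_1\|\le CK^{-1/2}\sum_{n\ge1}n^{3/2}(Cd^{-3/2})^{n-1}\le CK^{-1/2}, \tag{11}$$

once $d$ is fixed large enough. The same holds for $H'-B'$, so $\|H'\Lambda_1\|\le C$.

*Comparison of $H$ and $H'$.* We have $H=H'\exp\Xi$, where

$$\Xi=[\eta_1]-\tfrac12[\eta_2],\qquad\eta_1=\sum_i(b_i-b_i'),\qquad\eta_2=\sum_i(b_i\otimes b_i-b_i'\otimes b_i') .$$

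We claim that $\|\eta_1\|_2+\|\eta_2\|_2\le C\varepsilon$.

The function $v\mapsto f_v(y,\omega)$ has variation at most $A/y$, and the mass of $f_v$ on $\{y\le K\}$ is monotone in $v$. Comparing sums with integrals therefore gives

$$\Big\|\sum_ib_i-d^{-1}\int b_v\,dv\Big\|_2\le CK^{-1/2}.$$

The integrals agree for the two kernels, which settles $\eta_1$.

Bounded variation also gives $\|f_v-f_{v'}\|_1\le A|\log(v/v')|$. For $v,v'\in((j-1)d,jd]$ it follows that $\|b_v-b_{v'}\|_1\le C/j$, while $\|b_v\|_\infty\le C/(j\vee K)$ by (6). Thus

$$\|b_v\otimes b_v-b_{v'}\otimes b_{v'}\|_2\le Cj^{-1/2}(j\vee K)^{-1}.$$

Summing over $j$,

$$\|\eta_2\|_2\le CK^{-1/2}+\Big\|\int(b_v\otimes b_v-b_v'\otimes b_v')\,dv\Big\|_2 .$$

In case (i) the last term vanishes. In case (ii) the integrand is bounded in absolute value by $2A\delta\,\Phi h_v\otimes\Phi h_v$. By (6), the square of the last term is then at most

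$$C\delta^2\iint\beta(v\vee v')^2\,dv\,dv'\le C\delta^2(1+\log k).$$

This proves the claim.

The power $\Xi^n$ is a sum of $2^n$ terms of order at most $2n$, so Lemma 4.1 gives $\|\Xi^n\Lambda_2\|\le(Cn\varepsilon)^n$. For small $\varepsilon$, the exponential series yields $\|(\exp\Xi-1)\Lambda_2\|\le C\varepsilon$. Together with (11),

$$\|(B-B')\Lambda_1\Lambda_2\|\le\|(B-H)\Lambda_1\|+\|H'\Lambda_1\|\,\|(\exp\Xi-1)\Lambda_2\|+\|(H'-B')\Lambda_1\|\le C\varepsilon .$$

Adding up over the $d$ classes completes the proof. $\square$

### 4.3. Proof of Theorem 2.2

We first show how to undo the censoring in the setting of Section 2.2. Let $I$ be the set of individuals with position at most $K$. Given $I$ and all other points, the unordered points of $I$ have a law $\lambda_I$ that does not depend on $p$ or $k$: they are independent draws from the $f_i$, $i\in I$, conditioned on $y\le K$.

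Couple the two samples, including their labels, so that the censored data agree except with probability $\mathrm{TV}(Q_K,Q_K')$. Then redraw the points of $I$ and $I'$ from an optimal coupling of $\lambda_I$ and $\lambda'_{I'}$. Suppose that $\mathrm{TV}(Q_K,Q'_K)\le1/4$, and that $\mathcal G,\mathcal G'$ are finite families of sets with $\mathbb P(I\in\mathcal G)\ge3/4$ and $\mathbb P(I'\in\mathcal G')\ge3/4$. Then the uncensored data satisfy

$$1-\mathrm{TV}(\mathbb P_p,\mathbb P_p')\ge\tfrac14\min\big\{1-\mathrm{TV}(\lambda_I,\lambda'_{I'}):I\in\mathcal G,\ I'\in\mathcal G',\ |I|=|I'|\big\}. \tag{12}$$

For part (i), take no marks and $f(w)=w^{-2}g(1/w)$. This kernel is positive on an interval $(w_-,w_+)$ with $w_-<1<w_+$, and it satisfies Assumption 2.3. Moreover $\int f_v\,dv=\mathbb EZ=1$, and $\int f_v\otimes f_v\,dv$ is the density of $\mu_2$. So (2) holds, and $\mathrm{TV}(Q_K,Q'_K)\le1/4$ for large $K$ and $p$.

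Call $I=\{i_1<\dots<i_n\}$ *good* if $w_-i_j<\min\{K,w_+'j\}$ for all $j$. Define good $I'$ symmetrically. For good sets of the same size, all the intervals

$$(w_-i_j,w_+i_j)\cap(w_-'i_j',w_+'i_j')\cap(0,K)$$

are nonempty, because $i_j,i_j'\ge j$. Hence $\lambda_I$ and $\lambda'_{I'}$ are not mutually singular.

It remains to show that $I$ is good with high probability. Let $Y_{(1)}<Y_{(2)}<\cdots$ be the ordered points of the infinite population. The number of points below $t$ has mean $t+O(1)$ and variance at most $t$. Chebyshev's inequality along $t=n^2$ and monotonicity give $Y_{(j)}/j\to1$ almost surely.

For $j\le|I|$, one of the $j$ smallest points has a label at least $i_j$. Therefore $w_-i_j<Y_{(j)}\le K$. Now choose successively $j_0$, a large $K$, and $i_0$ such that, with probability at least $3/4$,

- $Y_{(j)}<w'_+j$ for all $j>j_0$;
- $\{1,\dots,j_0\}\subset I\subset\{1,\dots,i_0\}$.

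On this event $I$ is good, since $w_-i_j=w_-j<w_+'j$ for $j\le j_0$. It is also the same set for every $p\ge i_0$. We make these choices for both laws at once. Then (12), applied to the good subsets of $\{1,\dots,i_0\}$, proves the first assertion.

If $g,g'>0$ everywhere, then $\lambda_I$ and $\lambda'_{I'}$ are equivalent whenever $|I|=|I'|$. Let $\mathbb P_p(E_p)\to0$. The conditional probability of $E_p$, given $I$ and the censored data, tends to zero in probability. On the event that the censored data agree and $I,I'\subset\{1,\dots,i_0\}$, the same is true in the primed model, as only finitely many pairs $(I,I')$ occur. This event has probability arbitrarily close to one for large $K,i_0,p$. Hence $\mathbb P_p'(E_p)\to0$, and contiguity follows by symmetry.

Part (ii) follows from the next lemma. $\square$

**Lemma 4.2.** Let $U$ be known and let Assumptions 2.1 and 2.2 hold. At any fixed argument, the tail data admit estimators

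- of $R$ with mean absolute error $O((\log k)^{-1/2})$, if $m=1$;
- of $R_3$ with mean absolute error $O((\log k)^{-1/2})$, if $m\ge2$;
- of $R_3$ with mean absolute error $O(k^{-1/2})$, if $m\ge3$.

The bounds are uniform over noise laws with given $A$ and $\alpha$.

*Proof.* Monotonicity and $S(z)\le Cz^{-1-\alpha}$ give

$$\sum_{i\le p}\prod_{j\le n}S\big(i/(tx_j)\big)=tR_n(x)+O\big(1+t(t/p)^\alpha\big). \tag{13}$$

For $m\ge3$, count the individuals with $Y_{ij}\le tx_j$ for $j=1,2,3$, where $t=k/\max_jx_j$, and divide by $t$. The variance is $O(1/k)$, and the bias is $o(k^{-1/2})$.

For $m\ge2$, put

$$N_1(t)=\#\{i:Y_{i1}\le tx_1,\ Y_{i2}\le tx_2\},\qquad N_2(t)=\#\{i:Y_{i1}\le tx_3\}.$$

For $t\le\ell:=k^{1/3}$ the error in (13) is $O(1)$. Hence

$$\operatorname{cov}(N_1(t),N_2(t))=t\Gamma+O(1),\qquad\Gamma=R(x_1\wedge x_3,x_2)-R_3(x_1,x_2,x_3).$$

Let $\bar N_j=N_j-\mathbb EN_j$ and $\xi_t=\bar N_1(t)\bar N_2(t)/t$. For $s\le t$, the covariance of $s\xi_s$ and $t\xi_t$ is the sum of two products of covariances and one fourth cumulant. Each of these covariances, and the cumulant, is $O(s)$. This is because the counts are sums of indicators that are independent across individuals, and those at level $s$ have mean $O(s)$. Thus $\operatorname{cov}(\xi_s,\xi_t)=O(s/t)$.

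It follows that the average of $\xi_t$ over $t=2,4,8,\ldots\le\sqrt\ell$ has variance $O(1/\log k)$ and mean $\Gamma+O(1/\log k)$.

Replace $\bar N_j(t)$ by the observable $N_j(t)-tN_j(\ell)/\ell$. The difference is $O(1)$ in $L^2$, so $\xi_t$ changes by $O(t^{-1/2})$ in $L^1$, and the average by $O(1/\log k)$. Finally, a twin count at level $\ell$ estimates $R(x_1\wedge x_3,x_2)$ with error $O(\ell^{-1/2})$. This gives the estimator of $R_3$.

For $m=1$, take $x_2=\infty$, so that $\Gamma=x_1\wedge x_3-R(x_1,x_3)$. $\square$

### 4.4. Proof of Theorem 2.3

First let $U$ be known. Let $\hat R_3$ be the estimator of Lemma 4.2 for $m\ge2$, set to zero at arguments where the required counts are not yet observed. Let $x^{(1)},x^{(2)},\dots$ be dense in $(0,\infty)^3$. Take a countable set of mean-one laws on $(0,\infty)$ that is dense in the Wasserstein distance $W_1$, and choose $\hat S$ from it to minimize

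$$\sum_n2^{-n}\min\big\{1,|R_3^{\hat S}(x^{(n)})-\hat R_3(x^{(n)})|\big\}$$

up to $1/p$. Then $R_3^{\hat S}(x^{(n)})\xrightarrow{\mathbb P}R_3(x^{(n)})$ for each $n$.

It suffices to show that such convergence forces weak convergence for a deterministic sequence of mean-one laws. The sequence is tight. Let $Z_\infty\ge0$ be a subsequential limit, so that $\mathbb EZ_\infty\le1$. Minima of three independent copies have tails $O(t^{-3})$ uniformly along the sequence, and are therefore uniformly integrable. Hence $Z_\infty$ and $Z$ have the same $R_3$.

Letting $x_2,x_3\to\infty$ gives $\mathbb EZ_\infty\cdot\mathbb P(Z_\infty>0)^2=1$. So $Z_\infty$ is positive with mean one, and Lemma 2.1(ii) identifies its law. The convergence of $\hat S$ is uniform because $S$ is continuous.

Now let $U(t)=\sigma t^\gamma$ be unknown. Let $X_{[n]}$ be the $n$th largest of the $X_{i1}$. With $n=\lfloor k/4\rfloor$, put

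$$\hat\gamma=\log_2(X_{[n]}/X_{[2n]}),\qquad\hat U(p/y)=X_{[n]}(n/y)^{\hat\gamma}.$$

By (13) and Chebyshev's inequality, the $n$th and $2n$th smallest $Y_{i1}$ equal $n$ and $2n$ up to relative errors $O_{\mathbb P}(k^{-1/2})$. Consequently, for any fixed $y_0>0$, using $\hat U$ moves all thresholds $y\in[y_0,k]$ by a relative amount $O_{\mathbb P}(k^{-1/2}\log k)$.

For a fixed argument, the thresholds used in Lemma 4.2 are bounded away from zero and sum to $O(k^{1/3})$. The intensity of the $Y_{ij}$ is bounded there. So, with probability tending to one, no point lies within relative distance $k^{-2/5}$ of a threshold, and the counts are unchanged. Hence $\hat S$ remains consistent.

Finally, $M(y)$ is $y$ minus the expected fractional part of $yZ$, which is a bounded and almost surely continuous function of $Z$. The plug-in estimator $\hat M(y)$ is therefore consistent, and so is $\hat y_c=\inf\{y:\hat M(y)\ge c\}$. By (3), $\hat x_\tau=\hat U(p/\hat y_c)$ has the required property. $\square$

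## 5. Proofs from Section 3

### 5.1. Proof of Corollary 3.1

By Theorem 2.2(i), there are no disjoint events whose probabilities tend to one under $Z_B$ and $Z_P$ respectively.

In (i), $x_p^*=x^*$ under $Z_P$, while $x_p^*=x^*-\sigma(p(a+1)/a)^\gamma$ under $Z_B$. These values differ by a fixed multiple of $p^\gamma$, which proves the negative assertion. The sample maximum lies between $U(pZ_{11})=x^*-O_{\mathbb P}(p^\gamma)$ and $x_p^*\le x^*$.

In (ii), $M$ vanishes on $(0,a/(a+1)]$ under $Z_B$ and is positive everywhere under $Z_P$. Let $c_0$ be the smaller of $1$ and the value of $M(a/(a+1))$ under $Z_P$. For $c<c_0$ the two values of $y_c$ lie on different sides of $a/(a+1)$, so the limits in (3) differ. $\square$

### 5.2. Proof of Theorem 3.1

The density of $-\log(VP)$ is $\phi(s)=\frac34\min\{e^{3s},e^{-s}\}$, whose logarithm is Lipschitz. The density $\phi_\theta$ of $-\log Z_\theta$ is a Poisson mixture of translates of $\phi$, and the shift has all exponential moments. The derivative of a Poisson expectation with respect to the mean is the expected first difference. Hence, uniformly in $\theta,\theta'\in[0,1]$ and $|s-s'|\le1$,

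$$\phi/C\le\phi_\theta\le C\phi,\qquad|\phi_\theta(s)-\phi_{\theta'}(s')|\le C\phi(s)\big(|\theta-\theta'|+|s-s'|\big). \tag{14}$$

In particular Assumptions 2.1 and 2.2 hold uniformly in $\theta$ with $\alpha=1$.

*Upper bounds.* The case $m=1$ is trivial. For each $x$, the function $\theta\mapsto R_{3,\theta}(x)$ is analytic, being $e^{1-2\theta}$ times a Poisson mixture. Its divided difference is thus continuous on $[0,1]^2$. We show that at each $(\theta,\theta')$ it is nonzero for some $x$.

Off the diagonal this follows from (4), (5) and $\kappa(1/3)\ne0$. Suppose that it fails at $(\theta,\theta)$. By (14), the measures $(\mu_{3,\theta'}-\mu_{3,\theta})/(\theta'-\theta)$ have uniformly bounded densities relative to $\mu_{3,0}$. As $\theta'\to\theta$ they tend to zero on all rectangles, and hence against every $\mu_{3,0}$-integrable function. By (5), the derivative of $(\mathbb EZ_\theta^{1/3})^3$ then vanishes, contradicting (4).

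By compactness, there are finitely many $x$ with

$$\max_x|R_{3,\theta}(x)-R_{3,\theta'}(x)|\ge|\theta-\theta'|/C\qquad\text{for all }\theta,\theta' .$$

The minimum distance estimator based on these arguments inherits the rates of Lemma 4.2.

*Lower bounds.* By Le Cam's two-point method, it suffices to find two parameters at the stated distance whose total variation distance stays below one. For $m=1$, apply Theorem 2.2(i) to $\theta=0$ and $\theta'=1$.

For $m=2$, describe a twin pair by its position $\min\{Y_{i1},Y_{i2}\}$ and its mark $\omega=\log(Y_{i2}/Y_{i1})$. With $\nu(d\omega)=\frac12e^{-|\omega|}d\omega$, the kernel is

$$f^\theta(w,\omega)=2e^{|\omega|}w^{-1}\phi_\theta(\log w)\,\phi_\theta(\log w+|\omega|).$$

We have $e^{|\omega|}\phi(s+|\omega|)\le e^{-s}$, and the left side is bounded away from zero, uniformly in $\omega$, for bounded $s$. Combining this with (14) gives:

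- $f^\theta\le C\min\{w,w^{-3}\}\le Ch$, and $f^\theta\ge1/C$ for $w\in[1/4,4]$;
- $wf^\theta$ has variation at most $C\int\phi(s)e^{-s}ds<\infty$;
- $|f^\theta-f^{\theta'}|\le C|\theta-\theta'|h$.

Moreover, $\int f_v^\theta\,dv$ is the density of $\mu_2$ in these coordinates, so it does not depend on $\theta$. Theorem 2.1(ii) therefore applies. For a large fixed $K$, a small fixed $\epsilon>0$ and $|\theta-\theta'|=\epsilon/\sqrt{\log k}$, it gives $\mathrm{TV}(Q_K,Q_K')\le1/4$ for large $p$.

In (12), let $\mathcal G=\mathcal G'$ consist of all subsets of $\{1,\dots,i_0\}$, with $i_0$ large. By (14), $\lambda_{I,\theta}\ge C^{-|I|}\lambda_{I,0}$. The finitely many laws $\lambda_{I,0}$ with a given $|I|$ are equivalent. Hence the minimum in (12) is bounded away from zero, uniformly in $\theta,\theta'$.

For $m\ge3$, we may even reveal the labels. Put $\delta=|\theta-\theta'|$ and $q_i=\mathbb P_\theta(\min_jY_{ij}\le k)$, so that $\sum_iq_i\le mk$. By (14), the likelihood ratio of each vector is $1+O(\delta)$. In particular $|q_i-q_i'|\le C\delta\min\{q_i,1-q_i\}$. The record of individual $i$, which is its vector or the fact that it has no exceedance, thus has $\chi^2$-divergence at most $C\delta^2q_i$. The total Kullback–Leibler divergence is at most $C\delta^2k$. Taking $\delta=\epsilon k^{-1/2}$ and applying Pinsker's inequality completes the proof. $\square$
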